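# Identifying Bilinear Systems without a Tight Noise Bound: Optimal $\widetilde\Theta(1/\epsilon^{\alpha})$ Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what set-membership estimation learns about a bilinear system when the assumed noise bound is valid but too large. For a stable linear system, the feasible set then stops shrinking. For a bilinear system with bounded i.i.d. inputs, even a mean-square stable one, we show that it can still shrink to the true parameter. Under polynomial moment growth, this happens if and only if every irreducible factor of the dynamics has joint spectral radius at least one. When all these radii exceed one, the sample complexity is $\widetilde\Theta(1/\epsilon^{\alpha})$, where $\epsilon$ is the target diameter and $\alpha$ is the largest Kesten tail index of a factor. For irreducible systems it is $\Theta(\epsilon^{-\alpha}\log(1/\eta))$ at confidence $1-\eta$. The disturbances may be biased and state dependent, and the lower bounds apply to every uncertainty set that is valid for such disturbances. Whether the sample complexity is polynomial is undecidable.

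## 1 Introduction

Robust control from data requires a set of models that contains the true one. A basic question is how fast such a set can shrink along a single trajectory.

Under independent zero-mean noise, least squares reaches accuracy $\epsilon$ with $\widetilde{\mathcal O}(1/\epsilon^2)$ samples for linear [2] and bilinear [3, 4] systems. (Tildes hide powers of $\log(1/\epsilon)$.) Under bounded noise, set-membership estimation (SME) [5] can be faster. It needs $\widetilde{\mathcal O}(1/\epsilon)$ samples for linear systems [6], which is optimal [7], and the analysis extends to convex noise sets [8] and analytic nonlinearities [9]. Yi, Lu and Yu [1] obtained the same rate for marginally mean-square stable bilinear systems.

These SME guarantees assume that the noise approaches the boundary of the set given to the estimator. Any safety margin destroys this property. With a conservative bound, the available guarantee has an error floor proportional to the margin [6, Thm. 3.4]. The tight bound can be learned if the noise is i.i.d. and tight for some box [6, Thm. 3.7], but that excludes state-dependent model errors. For worst-case disturbances on stable linear systems with bounded inputs, an error floor is unavoidable [10]. One known remedy is to overwhelm the disturbance with very large inputs [11].

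We ask whether the bilinear model of [1] needs tightness at all. There is reason to doubt it: a run of bounded inputs can amplify the state even when the system is mean-square stable. This is the mechanism behind Kesten's power laws [12]. Their tails and extremes have been studied for i.i.d. affine recursions under strong irreducibility and proximality [13], and their coordinatewise tails for triangular matrices [14]. The scalar borderline case has thin tails [15]. Identification needs more than these results provide, since all directions must be excited, uniformly, under a disturbance that can react to the state.

In this paper, we answer the question without assuming invertibility, irreducibility or a noise density. Two invariants $\hat\rho_\star$ and $\alpha_\star$, defined in Section 2.3, govern SME with a loose bound:

- If $\hat\rho_\star<1$, the feasible set does not shrink to a point.
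- If $\hat\rho_\star=1$, it does, but a strictly mean-square stable system needs $e^{\Omega(1/\epsilon)}$ samples.
- If $\hat\rho_\star>1$, the sample complexity is $\widetilde\Theta(1/\epsilon^{\alpha_\star})$.

To our knowledge, these are the first results showing that SME with a fixed loose bound can identify a mean-square stable system exactly. The main technical step is a large-amplitude counterpart of the small-ball condition of [2], with the sharp exponent uniformly over directions.

## 2 Problem Setup

We use the model and estimator of [1], with weaker conditions on the noise and on stability.

### 2.1 Bilinear Dynamical System Model

From a deterministic $x_0\in\mathbb R^n$, the state follows
$$
x_{t+1}=M(u_t)x_t+w_t=\Theta_\star z_t+w_t,\qquad M(u):=A+\sum_{i=1}^m u[i]B_i. \tag{1}
$$
Here $\Theta_\star=[A\ B_1\cdots B_m]$ is unknown, and $z_t=(1,u_t)\otimes x_t\in\mathbb R^{n_z}$ with $n_z=n+nm$. Let $\mathcal F_t$ be generated by $\{u_j,w_j:j<t\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

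### 2.2 Set-membership Identification

The estimator is given $\mathbb W=\{w:\|w\|_\infty\le w_{\max}\}$ and returns
$$
\mathbb S_T=\{\Theta:\ x_{t+1}-\Theta z_t\in\mathbb W\ \text{ for all }0\le t<T\}.
$$
Diameters are measured in the Frobenius norm. Put $b:=\sqrt n\,w_{\max}$.

**Definition 1 (Slack).** The bound has *slack* $\delta>0$ if $\|w_t\|_\infty\le w_{\max}-\delta$ almost surely for all $t$.

### 2.3 Assumptions and Definitions

**Assumption 1 (Input process).** The $u_t$ are identically distributed and bounded, with mean zero and covariance $\sigma_u^2I\succ0$. Each $u_t$ is independent of $\mathcal F_t$.

**Assumption 2 (Two-sided noise).** We have $w_t\in\mathbb W$, and there are $\sigma,p>0$ such that, almost surely,
$$
\mathbb P(\langle v,w_t\rangle\ge\sigma\mid\mathcal F_t,u_t)\ge p\qquad\text{for all }t\text{ and all unit }v.
$$

The disturbance may thus be biased and may depend on the past and the current input. It need not approach the boundary of $\mathbb W$. The noise of [1] qualifies. Indeed, zero mean and covariance at least $\sigma_w^2I$ give $\mathbb E\langle v,w_t\rangle_+\ge\sigma_w^2/(2b)$, so one can take $\sigma=\sigma_w^2/(4b)$ and $p=\sigma/b$.

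Let $G_1,G_2,\dots$ be independent copies of $G=M(u_0)^\top$, with compact support $\mathcal G$. Set $\Pi_k=G_k\cdots G_1$, $\Pi_0=I$, and $L=\max\{2,\max_{g\in\mathcal G}\|g\|\}$.

**Assumption 3 (Polynomial moment growth).** For some $s_0>0$ and $C<\infty$, we have $\mathbb E\|\Pi_k\|^{s_0}\le C(1+k)^C$ for all $k$.

The matrix $\tilde A=A\otimes A+\sigma_u^2\sum_iB_i\otimes B_i$ satisfies $\|\tilde A^k\|\le\mathbb E\|\Pi_k\|^2\le n\|\tilde A^k\|$. Hence the hypothesis $\rho(\tilde A)\le1$ of [1] gives Assumption 3 with $s_0=2$.

**Definition 2 (Factors).** A subspace is *invariant* if every $g\in\mathcal G$ preserves it, or equivalently if $A^\top,B_1^\top,\dots,B_m^\top$ do. A *factor* is a minimal nonzero invariant subspace. The system is *irreducible* if $\mathbb R^n$ is a factor.

If $P_V$ is the orthogonal projection onto a factor $V$, then $y_t=P_Vx_t$ obeys the closed recursion
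$$
y_{t+1}=N_ty_t+P_Vw_t,\qquad N_t=\big(M(u_t)^\top|_V\big)^\top. \tag{2}
$$

**Definition 3 (Growth invariants).** The joint spectral radius and the moment growth rate of a factor $V$ are
$$
\hat\rho_V=\lim_k\max_{g_i\in\mathcal G}\big\|g_k\cdots g_1|_V\big\|^{1/k},\qquad
\kappa_V(s)=\lim_k\big(\mathbb E\|\Pi_k|_V\|^s\big)^{1/k}.
$$
Its Kesten index is $\alpha_V=\sup\{s>0:\kappa_V(s)\le1\}$. Set
$$
\hat\rho_\star=\min_V\hat\rho_V,\qquad \alpha_\star=\max_V\alpha_V.
$$

By submultiplicativity, both limits equal the infimum over $k$. By the Jordan–Hölder theorem, the factors have finitely many isomorphism types, so the minimum and maximum are attained.

Assumptions 1–3 are in force from now on. Constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line. They depend only on $\Theta_\star$, $x_0$, the input law, $w_{\max}$, $\sigma$ and $p$.

## 3 Finite Sample Analysis

With slack, the diameter is determined up to constants by
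$$
r_T:=\min_{|\lambda|=1}\ \max_{t<T}|\langle\lambda,z_t\rangle|.
$$

**Lemma 1 (Diameter and peak excitation).** We have $\operatorname{diam}(\mathbb S_T)\le2b/r_T$. With slack $\delta$, also $\operatorname{diam}(\mathbb S_T)\ge2\sqrt n\,\delta/r_T$.

*Proof.* Each row $\gamma$ of the difference of two feasible parameters satisfies $|\langle\gamma,z_t\rangle|\le2w_{\max}$ for $t<T$. Thus $|\gamma|\le2w_{\max}/r_T$. Conversely, if $\lambda$ attains $r_T$, then $\Theta_\star+\xi\mathbf 1\lambda^\top$ is feasible whenever $|\xi|r_T\le\delta$. ∎

We therefore need the probability of a large regressor in a prescribed direction.

**Lemma 2 (Large-ball condition for $z_t$).** Suppose $\hat\rho_\star\ge1$. For every $R\ge3$ there are $k\ge1$ and $q>0$ such that
$$
\mathbb P(|\langle\lambda,z_{t+k}\rangle|\ge R\mid\mathcal F_t)\ge q\qquad\text{for all }t\text{ and all unit }\lambda. \tag{3}
$$

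(a) If $\hat\rho_\star>1$, then $s_0\le\alpha_\star<\infty$, and one can take $k\le C\log R$ and $q=R^{-\alpha_\star}(\log R)^{-C}$.

(b) If the system is irreducible, $\hat\rho_\star=1$ and $u_t$ takes finitely many values, one can take $k\le CR$ and $q=e^{-CR}$.

*Proof Sketch.* We propagate a direction backward in time, which gives the walk $\Pi_jv$. Near a direct sum of factors, a function comparable to $|\Pi_jv|^{\alpha_\star}$ is almost a submartingale. If the walk moves away from that sum, an algebraic argument reduces the problem to a smaller invariant subspace at a polylogarithmic cost. A short run of favorable noise then prevents the disturbance from cancelling the amplification. Sections 6.1 and 6.2 give the full proof.

The next lemma limits how soon any factor can become large. Lemma 4 shows that its first estimate is sharp for irreducible systems. They are proved in Sections 6.3 and 6.4.

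**Lemma 3 (Confinement of a factor).** Let $V$ be a factor, $R\ge C$, and $\tau_R=\min\{t:|P_Vx_t|\ge R\}$.

(a) If $\hat\rho_\star>1$, then $\mathbb P(\tau_R>T)\ge2^{-\lceil T/T_R\rceil}$, where $T_R=\lfloor cR^{\alpha_V}\rfloor$.

(b) If $\hat\rho_V=1$ and $\rho(\tilde A)<1$, then $\mathbb P(\tau_R\le T)\le CTe^{-cR}$.

(c) If $\hat\rho_V<1$, then $\tau_R=\infty$ almost surely.

**Lemma 4 (Sharp excitation).** If the system is irreducible and $\hat\rho_\star>1$, then $\mathbb P(r_T<R)\le C\exp(-cT/R^{\alpha_\star})$ for $R\ge C$.

We can now state the guarantee for SME. It holds with or without slack.

**Theorem 1 (Sample complexity guarantee).** If $\hat\rho_\star\ge1$, then $\operatorname{diam}(\mathbb S_T)\to0$ almost surely. For $0<\epsilon\le c$ and $0<\eta\le1/16$, we have $\mathbb P(\operatorname{diam}(\mathbb S_T)>\epsilon)\le\eta$ in each of the following cases.

(i) $\hat\rho_\star>1$ and $T\ge C\epsilon^{-\alpha_\star}\log^C(1/\epsilon)\log(1/\eta)$.

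(ii) $\hat\rho_\star>1$, the system is irreducible, and $T\ge C\epsilon^{-\alpha_\star}\log(1/\eta)$.

(iii) $\hat\rho_\star=1$, the system is irreducible, $u_t$ takes finitely many values, and $T\ge e^{C/\epsilon}\log(1/\eta)$.

*Proof.* Case (ii) follows from Lemmas 1 and 4 with $R=2b/\epsilon$. For the other claims we use truncation and covering, as in [1].

Let $s=\min\{1,s_0\}$. Unrolling (1) gives
$$
\mathbb E|z_t|^s\le C\sum_{j\le t}\mathbb E\|\Pi_j\|^s\le C(1+t)^C.
$$
Take $\Lambda=(T/\eta)^C$ with $C$ large. By Markov's inequality, $\max_{t<T}|z_t|\le\Lambda$ with probability at least $1-\eta/2$.

Put $R=4b/\epsilon$ and take $k,q$ from Lemma 2. Choose a $1/\Lambda$-net of the unit sphere with at most $(3\Lambda)^{n_z}$ points. Suppose that the truncation holds and that every net point $\lambda$ satisfies $|\langle\lambda,z_t\rangle|\ge R$ for some $t<T$. Then $r_T\ge R-1\ge R/2$, so $\operatorname{diam}(\mathbb S_T)\le\epsilon$ by Lemma 1. Applying (3) on consecutive windows of length $k+1$ yields
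$$
\mathbb P(\operatorname{diam}(\mathbb S_T)>\epsilon)\le\frac\eta2+(3\Lambda)^{n_z}\exp\Big(-q\Big\lfloor\frac T{k+1}\Big\rfloor\Big).
$$
The last term is at most $\eta/2$ once $qT/k\ge C\log(T/\eta)$. This holds whenever
$$
T\ge C\,\frac kq\log\frac{k}{q\eta}.
$$
The diameter thus tends to zero in probability, and almost surely because it is nonincreasing. Substituting the values in Lemma 2(a) and (b) gives (i) and (iii). ∎

The converse applies to every method of uncertainty quantification that tolerates a small bias.

**Theorem 2 (Lower bound for every estimator).** Suppose the bound has slack $\delta$, where without loss of generality $\delta\le\sigma/2$. Let $0<\epsilon\le c\delta$ and $0<\eta\le1/16$. There are a parameter $\Theta'$ with $\|\Theta'-\Theta_\star\|_F=2\epsilon$ and a disturbance $w'$ with $|w'_t-w_t|\le\delta$, satisfying Assumption 2 with $(\sigma/2,p)$, for which the following holds.

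Let $\widehat{\mathbb S}$ be any set computed from $T$ samples such that

- it contains the true parameter with probability at least $1-\eta$ under both $(\Theta_\star,w)$ and $(\Theta',w')$;
- it has diameter at most $\epsilon$ with probability at least $1-\eta$ under $(\Theta_\star,w)$.

Then $\hat\rho_\star\ge1$, and
$$
T\ge\begin{cases}c\,(\delta/\epsilon)^{\alpha_\star}\log(1/\eta)&\text{if }\hat\rho_\star>1,\\[2pt] e^{c\delta/\epsilon}&\text{if }\hat\rho_\star=1\text{ and }\rho(\tilde A)<1.\end{cases}
$$

*Proof.* Choose a factor $V$ attaining $\alpha_\star$ if $\hat\rho_\star>1$, and attaining $\hat\rho_\star$ otherwise. Fix a unit $v\in V$ and put $R=\delta/(2\epsilon)$. Obtain $\Theta'$ by replacing $A$ with $A+2\epsilon vv^\top$. Run this system from $x_0$ with the same inputs and with
$$
w'_t=w_t-2\epsilon\langle v,x'_t\rangle v\,\mathbf 1\{|\langle v,x'_t\rangle|\le R\},
$$
where $x'_t$ is its state. The correction is $\mathcal F_t$-measurable and has norm at most $\delta$. Hence $w'_t\in\mathbb W$, and Assumptions 1 and 2 hold with $\sigma/2$ in place of $\sigma$.

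On $\{\tau_R>T\}$, induction gives $x'_t=x_t$ for $t\le T$, so both experiments return the same set. A set of diameter at most $\epsilon$ cannot contain both parameters. Therefore $\mathbb P(\tau_R>T)\le3\eta$.

Lemma 3(c) now excludes $\hat\rho_\star<1$, and Lemma 3(b) gives the exponential bound. If $\hat\rho_\star>1$, Lemma 3(a) gives
$$
T/T_R\ge\log_2(1/\eta)-3\ge\tfrac14\log_2(1/\eta).\qquad∎
$$

Theorem 2 applies to $\mathbb S_T$, which always contains the true parameter. With slack, SME is therefore consistent exactly when $\hat\rho_\star\ge1$. The theorem also applies to point estimators, by taking a ball of radius $\epsilon/2$ around the estimate. If $\rho(\tilde A)<1$, then $\Theta'$ is also mean-square stable for small $\epsilon$.

Note that $w'$ is biased. If the noise is known to be independent and centered, least squares [3] is faster whenever $\alpha_\star>2$ and $\rho(\tilde A)\le 1$.

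Finally, no algorithm separates the polynomial and exponential regimes.

**Corollary 1 (Undecidability).** Let $x_0=0$, let $w_t$ be i.i.d. uniform on $[-1,1]^n$ and independent of the inputs, and let $w_{\max}=2$. Given rational $A,B_i$ and a finitely supported rational input law with $\rho(\tilde A)<1$, it is undecidable whether SME has polynomial sample complexity at $\eta=1/16$. This remains true among instances on which SME is consistent.

*Proof.* We adapt the reduction of Blondel and Tsitsiklis [18]. The following emptiness problem for probabilistic automata is undecidable [19]. One is given rational row-stochastic matrices $Q_1,\dots,Q_l$, a rational probability vector $\mu$, a vector $f\in\{0,1\}^n$ and a rational $\vartheta\in(0,1)$. The question is whether some product $Q$ of the $Q_j$, possibly empty, has $\mu^\top Qf>\vartheta$.

Set $A=0$. Let $B_1,\dots,B_m$ list the $Q_j$, the matrix $F=f\mu^\top/\vartheta$, and all matrices $\vartheta e_ie_j^\top$. The last of these make the system irreducible. Choose a positive rational $\sigma_u^2<1/(m+\sum_i\|B_i\|_F^2)$. Let $u_t$ equal each signed coordinate vector with probability $\sigma_u^2/2$, and zero otherwise. Then Assumption 1 holds and $\|\tilde A\|<1$.

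If such a $Q$ exists, then $FQ$ has the eigenvalue $\mu^\top Qf/\vartheta>1$, so $\hat\rho_\star>1$. Otherwise every product of the $Q_j$ and $F$ has $\ell_\infty$ operator norm at most $1/\vartheta$, because $FQF=(\mu^\top Qf/\vartheta)F$. Each $\vartheta e_ie_j^\top$ has norm $\vartheta$, so the same bound holds for all products of the $B_i$. Since $Q_1$ has eigenvalue one, $\hat\rho_\star=1$. Theorems 1 and 2 complete the reduction. ∎

## 4 Examples

The following cases can be worked out exactly.

**All three regimes.** Take $x_{t+1}=a(1+u_t)x_t+w_t$ with $a>0$ and fair inputs $u_t=\pm1$. Then $\rho(\tilde A)=2a^2$, $\hat\rho_\star=2a$ and $\kappa(s)=(2a)^s/2$. With any fixed slack and confidence, the sample complexity is as follows.

| Gain | Sample complexity |
|---|---|
| $a<1/2$ | infinite for small $\epsilon$ |
| $a=1/2$ | $e^{\Theta(1/\epsilon)}$ |
| $a>1/2$ | $\Theta\big(\epsilon^{-1/\log_2(2a)}\big)$ |

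All three occur in the mean-square stable range $a<1/\sqrt2$. At its edge the exponent is $2$, as it is for every irreducible system with $\rho(\tilde A)=1<\hat\rho_\star$.

**Worst-case disturbances.** Let $w_t=\xi_t+d_t$, where $\xi_t$ is a fresh probing signal, uniform on $\{\pm1\}^n$. An adversary who sees the past, $u_t$ and $\xi_t$ chooses $d_t$ subject to $\|d_t\|_\infty\le\bar d<1$. When the signs of $\xi_t$ match those of a unit vector $v$, we have $\langle v,w_t\rangle\ge(1-\bar d)\|v\|_1$. Assumption 2 therefore holds with $w_{\max}=2$, $\sigma=1-\bar d$ and $p=2^{-n}$. If $\hat\rho_\star\ge1$, bounded signals identify the system exactly against every such adversary.

**Logarithms are necessary for reducible systems.** Let $x_0=0$, $A=0$ and $B_1=2\begin{pmatrix}1&0\\1&1\end{pmatrix}$. Let $u_t=\pm1$ with probability $1/16$ each, and $u_t=0$ otherwise. Then $\rho(\tilde A)=1/2$ and $\alpha_\star=3$.

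Put $k=\lceil\log_8T\rceil+1$ and $v=(1,-1/k)$, so that $(B_1^\top)^jv=2^j(1-j/k,-1/k)$. With probability at least $7/8$, no $k$ consecutive inputs before time $T$ are all nonzero. On that event,
$$
r_T\le\max_{t<T}|\langle v,x_t\rangle|\le b\sum_{j<k}2^j\,\frac{k-j+1}k\le\frac{3b\,2^k}k.
$$
By Lemma 1, SME with slack needs $\Omega(\epsilon^{-3}\log^3(1/\epsilon))$ samples. The logarithmic factor in Theorem 1(i) therefore cannot be dropped.

**The systems simulated in [1].** If $A$ is diagonal and the $B_i$ are strictly lower triangular, then $\operatorname{span}(e_1)$ is a factor with radius $|A_{11}|$. When $|A_{11}|<1$, any slack prevents convergence.

## 5 Conclusion

We determined when a bilinear system with polynomial moment growth can be identified from a loose noise bound. Consistency depends on the worst-case growth of each factor, and the polynomial exponent is the largest Kesten index. SME attains this exponent without knowing it, including under biased, adaptive disturbances. Our constants are not explicit in the dimensions. The exact logarithmic power for reducible systems and the general rate at $\hat\rho_\star=1$ remain open.

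## 6 Appendix

### 6.1 Lemmas 5–7: Random Matrix Products

We use Barabanov's theorem [16]. If a compact family of real matrices has no nontrivial common invariant subspace and has joint spectral radius one, then some norm $\nu$ satisfies $\max_g\nu(gv)=\nu(v)$ for all $v$.

The next lemma is its moment analogue. Such eigenfunctions appear in [12, 13, 17], and we include a proof under our hypotheses.

**Lemma 5 (Eigenfunctions).** Let $X,X_1,X_2,\dots$ be i.i.d. bounded linear maps whose support has no nontrivial common invariant subspace. Let $s>0$, $\beta=\min\{1,s\}$, and suppose $\kappa:=\lim_k(\mathbb E\|X_k\cdots X_1\|^s)^{1/k}>0$. Then there is a function $h$ with
$$
\mathbb Eh(Xv)=\kappa h(v),\qquad c|v|^s\le h(v)\le|v|^s,
$$
$$
|h(v+e)-h(v)|\le C(|v|+|e|)^{s-\beta}|e|^\beta. \tag{4}
$$

*Proof.* For $0<\zeta<1/\kappa$, put
$$
f_\zeta(v)=\sum_{k\ge0}\zeta^k\,\mathbb E|X_k\cdots X_1v|^s,\qquad Z_\zeta=\max_{|v|=1}f_\zeta(v).
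$$
Summing over an orthonormal basis and using $\mathbb E\|X_k\cdots X_1\|^s\ge\kappa^k$ shows that $Z_\zeta\to\infty$ as $\zeta\uparrow1/\kappa$.

The functions $(f_\zeta/Z_\zeta)^{\beta/s}$ are even, $\beta$-homogeneous, subadditive and bounded by $|v|^\beta$. They are therefore equicontinuous, and a subsequence converges locally uniformly to some $\varphi$ with $|\varphi(v+e)-\varphi(v)|\le|e|^\beta$. Then $h=\varphi^{s/\beta}$ satisfies (4) and has maximum one on the unit sphere.

Dividing $f_\zeta(v)=|v|^s+\zeta\,\mathbb Ef_\zeta(Xv)$ by $Z_\zeta$ and passing to the limit gives $\mathbb Eh(Xv)=\kappa h(v)$. The zero set of $h$ is a proper subspace, and this identity makes it invariant. It is thus $\{0\}$, which gives the lower bound. ∎

**Lemma 6 (Doubling and the Kesten index).** Suppose $\hat\rho_\star>1$.

(a) There are $k_0$ and $p_0>0$ such that $\mathbb P(\max_{j\le ik_0}|\Pi_jv|\ge2^i|v|)\ge p_0^i$ for all $v$ and all $i\ge1$.

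(b) Every factor has $s_0\le\alpha_V<\infty$ and $\kappa_V(\alpha_V)=1$. Moreover, $0<\kappa_V(s)<1$ for $0<s<\alpha_V$.

*Proof.* (a) The vectors whose orbit under all products of $\mathcal G$ is bounded form an invariant subspace. If it were nonzero, it would contain a factor with $\hat\rho_V\le1$. So for each unit $v$ there is $k$ with $\mathbb P(\max_{j\le k}|\Pi_jv|>2)>0$. This probability is nondecreasing in $k$ and, by Fatou's lemma, lower semicontinuous in $v$. Compactness gives the case $i=1$, and the strong Markov property gives the rest.

(b) For a unit $v\in V$, part (a) gives $\sum_{j\le ik_0}\mathbb E|\Pi_jv|^s\ge(2^sp_0)^i$. Hence $\kappa_V(s)>1$ for all large $s$. Since $\kappa_V(s')\le L^{s'-s}\kappa_V(s)$ for $s<s'$, the function $\kappa_V$ is positive. It is log-convex by Hölder's inequality, hence continuous on $(0,\infty)$. Assumption 3 gives $\kappa_V(s_0)\le1$. Thus $s_0\le\alpha_V<\infty$ and $\kappa_V(\alpha_V)=1$.

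Take $h$ from Lemma 5 for $G|_V$ with exponent $\alpha_V$. Then $h(\Pi_kv)$ is a nonnegative martingale, so $\Pi_kv$ is bounded almost surely and in $L^{\alpha_V}$.

Fix $K,a>0$. Whenever $|\Pi_kv|\ge a$, part (a) bounds $\mathbb P(\sup_j|\Pi_jv|\ge K\mid G_1,\dots,G_k)$ below by a positive number depending only on $K$ and $a$. By Lévy's zero–one law, $\limsup_k|\Pi_kv|>0$ almost surely forces $\sup_k|\Pi_kv|=\infty$. Therefore $\Pi_kv\to0$ almost surely.

For $s<\alpha_V$, uniform integrability now gives $\mathbb E|\Pi_kv|^s\to0$. Applying this to a basis shows that $\mathbb E\|\Pi_k|_V\|^s<1$ for some $k$, so $\kappa_V(s)<1$. ∎

Let $\mathcal A$ be the algebra spanned by all finite products of $\mathcal G$, including $I$.

**Lemma 7 (Short products).** There is $c_\ast\in(0,1)$ such that, for every linear map $\phi:\mathcal A\to\mathbb R^n$ and every $D\in\mathcal A$ with $\|D\|\le1$,
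$$
\mathbb P\Big(\max_{0\le j\le n^2}|\phi(\Pi_j)|\ge c_\ast|\phi(D)|\Big)\ge c_\ast.
$$
The same holds for products of independent copies of $M(u_0)$ and the algebra $\mathcal A^\top$.

*Proof.* The spans of the products of length at most $j$ increase strictly until they equal $\mathcal A$. So products of length at most $n^2$ span $\mathcal A$. With $Y=\max_{j\le n^2}|\phi(\Pi_j)|$, the map $\phi\mapsto\mathbb EY$ is therefore a norm, and $\mathbb EY\ge c\|\phi\|$. Since $Y\le L^{n^2}\|\phi\|$, we get $\mathbb P(Y\ge c\|\phi\|/2)\ge c/(2L^{n^2})$. ∎

### 6.2 Lemma 2: Large-ball Condition for $z_t$

We first prove the uniform estimate for the backward walk. Since $\log R\ge\log3>1$, constant factors can be absorbed into powers of $\log R$.

**Lemma 8 (Uniform amplification).** If $\hat\rho_\star>1$, then for all unit $v$ and all $R\ge3$,
$$
\mathbb P\Big(\max_{j\le C\log R}|\Pi_jv|\ge R\Big)\ge R^{-\alpha_\star}(\log R)^{-C}. \tag{5}
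$$

*Proof.* Write $\alpha=\alpha_\star$. The Jacobson radical $J$ of $\mathcal A$ is a nilpotent two-sided ideal, and every $\mathcal A$-module annihilated by $J$ is a direct sum of simple modules [20, §§2, 4]. Thus the subspaces $S_i=\{v:J^iv=0\}$ are invariant and increase from $S_0=\{0\}$ to $\mathbb R^n$ in finitely many steps. Also, $S:=S_1$ is a direct sum of factors.

We prove (5) for unit $v\in S_i$ by induction on $i$. The case $i=0$ is vacuous.

*Step 1: Drift near $S$.* Let $P_S$ be the orthogonal projection onto $S$. Put $s_1=s_0/2$ and $\beta=\min\{1,s_1\}$. For $s\in\{s_1,\alpha\}$, define $H_s(y)$ by decomposing $P_Sy$ along a fixed direct sum of factors and adding their eigenfunctions from Lemma 5. Then $H_s(y)$ is comparable to $|P_Sy|^s$. By Lemma 6 and the definition of $\alpha$, every $y\in S$ satisfies
$$
\mathbb EH_\alpha(Gy)\ge H_\alpha(y),\qquad \mathbb EH_{s_1}(Gy)\le\theta H_{s_1}(y).
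$$

For a large constant $C_1$, set
$$
k=\lceil C_1\log R\rceil,\qquad\gamma=k^{-1/\beta}\le\tfrac13,\qquad\mathcal K=\{y:|y-P_Sy|\le\gamma|y|\}.
$$
On $\mathcal K$, the function $H_s(y)=H_s(P_Sy)$ is comparable to $|y|^s$. Moreover, (4) gives $|H_s(Gy)-H_s(GP_Sy)|\le C|y|^s/k$ there, with $C$ independent of $C_1$. Hence, after enlarging $\theta<1$,
$$
\mathbb EH_\alpha(Gy)\ge(1-C/k)H_\alpha(y),\qquad\mathbb EH_{s_1}(Gy)\le\theta H_{s_1}(y)\qquad(y\in\mathcal K). \tag{6}
$$

*Step 2: Stopping.* Let $v_j=\Pi_jv$, and let $\tau$ be the first $j\ge0$ with $|v_j|\ge R$ or $v_j\notin\mathcal K$. Then
$$
\mathbb E|v_{\tau\wedge k}|^\alpha\ge c_0,
$$
where $c_0>0$ does not depend on $C_1$ once $C_1$ is large. This is trivial if $v\notin\mathcal K$. Otherwise it follows from $\mathbb EH_\alpha(v_{\tau\wedge k})\ge(1-C/k)^kH_\alpha(v)$.

The second inequality in (6) gives
$$
\mathbb E[|v_k|^\alpha;\tau>k]\le CR^{\alpha-s_1}\theta^k\le c_0/3
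$$
for large $C_1$. So the event $\mathcal E=\{\tau\le k,\ |v_\tau|^\alpha\ge c_0/3\}$ satisfies
$$
\mathbb E[|v_\tau|^\alpha;\mathcal E]\ge c_0/3. \tag{7}
$$

*Step 3: Continuing from $y=v_\tau$.* We claim that, on $\mathcal E$, the walk started at $y$ reaches norm $R$ within $C\log R$ steps with probability at least
$$
(|y|/R)^\alpha(\log R)^{-C}. \tag{8}
$$
If $|y|\ge R$, this holds because $|y|\le LR$.

Otherwise $y\notin\mathcal K$. The seminorm $y\mapsto\max\{|Dy|:D\in J,\ \|D\|\le1\}$ has kernel $S$, so it is comparable to $|y-P_Sy|$. Thus some such $D$ has $|Dy|\ge c_1\gamma|y|$, for a constant $c_1\in(0,1)$. Since $y\in S_i$, we have $Dy\in S_{i-1}$.

Put $R'=R/(c_\ast c_1\gamma|y|)$. Then $R'\ge3$, and $\log R'\le C\log R$ on $\mathcal E$. Let $\Pi'$ be an independent copy of $\Pi$. Apply the induction hypothesis to $Dy/|Dy|$ at level $R'$. With probability at least
$$
q'=(R')^{-\alpha}(\log R')^{-C},
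$$
some $l\le C\log R$ has $|\Pi'_lDy|\ge R/c_\ast$.

Condition on $\Pi'$, take the first such $l$, and apply Lemma 7 to $\phi(g)=\Pi'_lgy$ with a fresh copy of $\Pi$. A union bound shows that some deterministic $j\le n^2$ satisfies
$$
\mathbb P\Big(\max_{l\le C\log R}|\Pi'_l\Pi_jy|\ge R\Big)\ge\frac{c_\ast q'}{n^2+1}.
$$
The process $(\Pi'_l\Pi_j)_l$ has the law of $(\Pi_{l+j})_l$, and $\gamma\ge(\log R)^{-C}$. This proves (8).

Averaging (8) over $\mathcal E$, using the strong Markov property and (7), gives (5). ∎

*Proof of Lemma 2.* Split $\lambda$ into blocks $\lambda_0,\dots,\lambda_m\in\mathbb R^n$ and put $v(u)=\lambda_0+\sum_iu[i]\lambda_i$. Then $\langle\lambda,z_t\rangle=\langle v(u_t),x_t\rangle$. As in [1], the variable $|v(u_t)|^2$ is bounded and has mean at least $\min\{1,\sigma_u^2\}$, so
$$
\mathbb P(|v(u_t)|\ge c)\ge c. \tag{9}
$$
The input $u_t$ is independent of $\mathcal F_t$. After rescaling $R$ by a constant, it thus suffices to bound $\mathbb P(|\langle v,x_t\rangle|\ge R\mid\mathcal F_{t-k})$ for a fixed unit $v$ and $t\ge k$.

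*Favorable noise.* Let $v_0=v$ and $v_j=M(u_{t-j})^\top v_{j-1}$ for $1\le j\le k$. This sequence has the law of $(\Pi_jv)_{j\le k}$ and is independent of $\mathcal F_{t-k}$. For $0\le i\le i'<k$,
$$
\langle v,x_t\rangle=\langle v_{i'+1},x_{t-i'-1}\rangle+\sum_{j=0}^{i'}\langle v_j,w_{t-1-j}\rangle.
$$

Condition on $\mathcal F_{t-k}$ and on the entire input sequence, so that $i$ and $i'$ may depend on the inputs. Assumption 2 remains valid under this conditioning, because the inputs after any time $l$ are independent of $\mathcal F_{l+1}$.

The sign $\varsigma\in\{\pm1\}$ of the first term is determined before $w_{t-1-i'}$ is drawn. Successively for $j=i',\dots,i$, the event $\varsigma\langle v_j,w_{t-1-j}\rangle\ge\sigma|v_j|$ has conditional probability at least $p$. Hence, with conditional probability at least $p^{i'-i+1}$,
$$
|\langle v,x_t\rangle|\ge\sigma\sum_{j=i}^{i'}|v_j|-b\sum_{j<i}|v_j|. \tag{10}
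$$

*The general claim.* Let $f(v)=\sup\sum_{j\ge0}|g_j\cdots g_1v|$, where the supremum is over sequences in $\mathcal G$. The set $\{f<\infty\}$ is an invariant subspace. On it, $f$ is a norm satisfying
$$
f(gv)\le f(v)-|v|\le(1-c)f(v)\qquad(g\in\mathcal G).
$$
If this subspace were nonzero, it would contain a factor with $\hat\rho_V<1$. So $f(v)=\infty$ for all $v\ne0$.

The compactness argument of Lemma 6(a) now gives $k$ and $q_1>0$ with $\mathbb P(\sum_{j<k}|v_j|>R/\sigma)\ge q_1$ for all unit $v$. Using (10) with $i=0$ and $i'=k-1$ gives probability at least $q_1p^k$.

*Part (b).* By Barabanov's theorem, each unit $v$ has a sequence in $\mathcal G$ along which $\nu(v_j)=\nu(v)$. With $k=\lceil CR\rceil$, this sequence has $\sum_{j<k}|v_j|>R/\sigma$. Its first $k$ terms occur with probability at least $e^{-Ck}$, since the input alphabet is finite. Apply (10) as above.

*Part (a).* The bounds on $\alpha_\star$ are in Lemma 6. Let $i$ be the first index with $|v_i|\ge R$. By Lemma 8, we have $i\le k_1:=\lceil C\log R\rceil$ with probability at least $R^{-\alpha_\star}(\log R)^{-C}$. Put
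$$
d=\Big\lceil\log_2\frac{1+bk_1}\sigma\Big\rceil,\qquad k=k_1+dk_0+1.
$$
By Lemma 6(a), with conditional probability at least $p_0^d$ there is $i'\in[i,i+dk_0]$ with $|v_{i'}|\ge2^dR$. The right side of (10) is then at least $\sigma2^dR-bk_1R\ge R$.

The additional probability factor is at least $p_0^dp^{dk_0+1}$. This is at least $(\log R)^{-C}$, because $d\le C+C\log\log R$. ∎

### 6.3 Lemma 3: Confinement of a Factor

*Proof.* (a) Write $\alpha=\alpha_V$ and fix $s$ with $(\alpha-1)_+<s<\alpha$. By Lemma 6, $\kappa_V(\alpha)=1$ and $0<\kappa_V(s)<1$. The maps $N_t$ in (2) are transposes of an irreducible family, so they are irreducible and have the same moment growth rates. Let $h_\alpha$ and $h_s$ be their eigenfunctions from Lemma 5, and put $\psi_\pm=h_\alpha\pm h_s$.

By (4), adding $P_Vw_t$ to $N_ty_t$ changes either eigenfunction by at most $C(1+|y_t|)^{(\alpha-1)_+}$. This is of smaller order than $|y_t|^s$. Consequently,
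$$
\begin{aligned}
\mathbb E[h_s(y_{t+1})\mid\mathcal F_t]&\le\theta h_s(y_t)+C,\\
\mathbb E[\psi_+(y_{t+1})\mid\mathcal F_t]&\le\psi_+(y_t)+C,\\
\mathbb E[\psi_-(y_{t+1})\mid\mathcal F_t]&\ge\psi_-(y_t)+c|y_t|^s-C.
\end{aligned}\tag{11}
$$

Suppose $|y_t|\le\sqrt R$, and condition on $\mathcal F_t$. By optional stopping in the second line, the probability of reaching norm $R$ within $T_R$ steps is at most $C(R^{\alpha/2}+T_R)/R^\alpha$. By the first line and Markov's inequality, the probability that $|y_{t+T_R}|>\sqrt R$ is at most $C(\theta^{T_R}+R^{-s/2})$.

Both bounds are at most $1/4$ if the constant in $T_R$ is small and $R$ is large. So with conditional probability at least $1/2$, the block stays below $R$ and ends at norm at most $\sqrt R$. Iterating over $\lceil T/T_R\rceil$ blocks proves (a).

(b) Unrolling (2) gives
$$
|y_t|\le C\sum_{j=0}^t\|N_{t-1}\cdots N_{t-j}\|. \tag{12}
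$$
Barabanov's theorem bounds every summand by a constant. So the terms with $j<cR$ contribute at most $R/2$. Since $\rho(\tilde A)<1$, we have $\mathbb E\|\Pi_j\|\le C\theta^j$, and the remaining terms have total expectation at most $Ce^{-cR}$. Markov's inequality and a union bound over $1\le t\le T$ give (b).

(c) The summands in (12) are at most $C\theta^j$, so $|y_t|\le C$ for all $t$. ∎

### 6.4 Lemma 4: Sharp Excitation

*Proof.* Here $V=\mathbb R^n$, $y_t=x_t$ and $\alpha=\alpha_\star$.

*Step 1: Reaching norm $R$.* By (11), there is $K$ such that $\psi_-(x_t)$ has drift at least one whenever $|x_t|\ge K$. Define
$$
\psi(x)=\Big(\psi_-(x)-\max_{|x'|\le K}\psi_-(x')\Big)_+.
$$
Then $0\le\psi(x)\le|x|^\alpha$, and $\psi(x)\to\infty$ as $|x|\to\infty$. The process $\psi(x_t)$ is a submartingale, with drift at least one wherever it is positive.

Lemma 2 at a fixed large level gives constants $\ell$ and $q_0\in(0,1]$ with $\mathbb P(\psi(x_{t+\ell})\ge1\mid\mathcal F_t)\ge q_0$. Treating the cases $\psi(x_t)>0$ and $\psi(x_t)=0$ separately, we obtain
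$$
\mathbb E[\psi(x_{t+\ell})\mid\mathcal F_t]\ge\psi(x_t)+q_0.
$$

From any time $t_0$, let $\tau$ be the first of $t_0,t_0+\ell,\dots$ at which $|x_\tau|\ge R$. If $\tau>t_0$, the stopped values of $\psi$ are at most $(L^\ell(R+\ell b))^\alpha\le CR^\alpha$. Optional stopping gives $\mathbb E[\tau-t_0\mid\mathcal F_{t_0}]\le CR^\alpha$. Hence $\tau\le t_0+CR^\alpha$ with conditional probability at least $1/2$.

*Step 2: Exciting a given direction.* Irreducibility gives $\mathcal A^\top x=\mathbb R^n$ for every $x\ne0$. By compactness,
$$
\max\{|\langle v,Dx\rangle|:D\in\mathcal A^\top,\ \|D\|\le1\}\ge c|v||x|.
$$
Fix a unit $\lambda$, and let $u',u'_1,u'_2,\dots$ be independent copies of $u_0$. Apply (9) to $u'$, and then Lemma 7 to $\phi(D)=\langle v(u'),Dx\rangle e_1$. It follows that for each $x$ there is $j\le n^2$ with
$$
\mathbb P\big(|\langle v(u'),M(u'_j)\cdots M(u'_1)x\rangle|\ge c|x|\big)\ge c.
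$$

Use the least such $j$ for $x=x_\tau$. The inputs from time $\tau$ on are i.i.d. and independent of $\mathcal F_\tau$. Over these $j$ steps the disturbance contributes at most $C$, and $|z_{\tau+j}|\le C|x_\tau|$. So for large $R$, every window of length $CR^\alpha$ contains, with conditional probability at least $c$, a time $t$ with
$$
|\langle\lambda,z_t\rangle|\ge c_2\max\{R,|z_t|\}, \tag{13}
$$
where $c_2>0$ is a constant.

*Step 3: Covering.* Take a $c_2/2$-net of the unit sphere. Its size does not depend on $R$ or $T$. Except with probability $C\exp(-cT/R^\alpha)$, every net point satisfies (13) for some $t<T$. On that event $r_T\ge c_2R/2$. Rescaling $R$ completes the proof. ∎
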